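# OPTIMAL ONE-SHOT METHODS FOR LINEAR SYSTEMS WITH BLACK-BOX BLOCKS AND FOR PARAREAL-IN-TIME OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems assembled from a known coupling matrix and several large operators. The operators are accessible only through products with them and their transposes, and only bounds on their norms are given. For every uniformly well-posed class of such systems we determine the best dimension-independent worst-case convergence factor per round of parallel products, among all algorithms, including adaptive and randomized ones. It is the feasibility threshold of a linear matrix inequality, and every larger factor is achieved by a stationary two-step recurrence. For linear-quadratic control with a contractive inner iteration we obtain the factor in closed form, with an explicit method that attains it using one forward and one adjoint sweep per round. In the worst case the inner and outer iteration counts add when the whole state is observed, and multiply under partial observation. For parabolic control observed at the coarse time points, the method gives a parareal solver with short recurrences and no inner tolerances. Exact arithmetic is assumed.

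**Key words.** optimal control, one-shot methods, parareal, saddle point systems, optimal convergence factor, lower bounds

## 1. Introduction

In optimization with partial differential equations as constraints, the state equation is usually available through a convergent iteration $y\leftarrow My+Bu+f$. For evolution problems on parallel machines a standard choice is the parareal method [11]. After scaling the control, a linear-quadratic problem then consists of minimizing $\frac12y^TKy+\frac12u^Tu-d^Ty-h^Tu$ over the fixed points of this iteration. Its KKT system is

$$
y=My+Bu+f,\qquad p=M^Tp+Ky-d,\qquad u=h-B^Tp. \tag{1.1}
$$

We assume that $K$ is a known symmetric matrix and that, for known $0<\rho<1$ and $\sigma>0$,

$$
\|M\|\le\rho,\qquad \|B\|\le\sigma,\qquad 0\preceq K\preceq I. \tag{1.2}
$$

The expensive operations are the *forward sweep* $(y,u)\mapsto My+Bu$ and the *adjoint sweep* $p\mapsto(M^Tp,B^Tp)$.

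Eliminating $y$ and $p$ gives the reduced Hessian $H=I+B^T(I-M)^{-T}K(I-M)^{-1}B$. Under (1.2) its spectrum lies in $[1,\kappa]$, where

$$
\kappa=1+\sigma^2/(1-\rho)^2 .
$$

Each product with $H$ requires two inner solves. Du, Sarkis, Schaerer, and Szyld [5] carry these out by parareal, relax their accuracy following [19], and truncate the outer recurrence to save storage. They report savings of almost one half of the sweeps. Even so, the early products must be about as accurate as the final answer, so the number of sweeps per outer step grows with the number of digits requested.

This leaves open how few sweeps can suffice, and how much storage the fastest method needs. We measure cost in *rounds*, a round being a batch of sweeps performed concurrently. Put

$$
s(q)=\tfrac12(q^{-1}-q),\qquad D(q)=(1-\rho q)(1-\rho/q),
$$

and define $q_0,q_1\in(\rho,1)$ by

$$
\sigma s(q_0)=D(q_0),\qquad \sigma^2s(q_1)^2=D(q_1). \tag{1.3}
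$$

Both roots exist and are unique, since on $(\rho,1)$ the function $s$ decreases to zero and $D$ increases from zero. We prove that the best worst-case convergence factor per round, uniformly in the dimension, is exactly $q_0$ for the class (1.2), and exactly $q_1$ for its subclass $K=I$. The factor $q_0$ is attained by an explicit recurrence with one sweep of each kind per round. Thus inner solves, long recurrences, and adaptivity cannot improve the worst-case factor.

Both formulas come from a general result, Theorem 3.5. It determines the optimal factor for an arbitrary known linear coupling of any number of norm-bounded operators and their transposes. The operators may be repeated and need not commute.

For one positive definite operator with spectrum in a given interval, the corresponding theory is classical. The Chebyshev factor is reached asymptotically by a stationary two-step method [7] and cannot be improved [15, 16]. Lower bounds for randomized linear solvers are given in [4]. That theory rests on polynomial approximation on a spectrum, as does its extension to games in [1]. For saddle point problems with separate bounds on the blocks, complexity bounds are known up to constant factors; see, e.g., [17, 20]. In particular, for fixed $\rho$, the order $\sqrt\kappa$ of sweeps per digit can be obtained from [17] after rescaling the state and augmenting the objective. We are not aware of an earlier exact result for general couplings, or for (1.1).

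Methods that update state, adjoint, and control together are called one-shot methods. They are studied in [9], where the aim is to keep the cost of optimization within a moderate multiple of the cost of a simulation. They are combined with parallel-in-time integration in [8, 12]. For linear problems of the form (1.1), sufficient step size conditions for convergence are given in [2].

Our proofs use several ideas from elsewhere. Quadratic constraints are a standard tool for analyzing and designing algorithms [10, 18]. Proving them necessary by a separation argument comes from robust control [14]. Our hard problems are block versions of Nesterov's tridiagonal example [16], and randomized algorithms are handled by a rotation argument of the kind used in [3]. The main new ingredient is Lemma 3.1. It provides a recurrence whose convergence condition is exactly complementary to the existence of a hard problem.

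In Section 2 we write a parabolic control problem in the form (1.1)–(1.2). Section 3 contains the general theory. In Section 4 we derive (1.3) and return to parareal.

## 2. A parabolic optimal control problem

Consider the finite element system $M_h\dot z+A_hz=B_hv$ on $(0,T)$, with $M_h$ and $A_h$ symmetric positive definite. It is discretized by backward Euler with step $\tau$. Divide $(0,T)$ into $\hat k$ intervals of length $\Delta T=\hat m\tau$, and let $z_j$ be the state at time $j\Delta T$. States are measured in the $M_h$-norm and controls in their discrete space-time $L^2$-norm. As in [5, Remark 3.6], we minimize

$$
\frac\alpha2\sum_{j=1}^{\hat k}\Delta T\,\|z_j-\tilde z_j\|^2+\frac\beta2\|z_{\hat k}-\tilde z_{\hat k}\|^2+\frac\gamma2\|v\|^2, \tag{2.1}
$$

where $\alpha,\beta\ge0$, $\alpha+\beta>0$, and $\gamma>0$. We assume that, for zero initial data,

$$
\|z_j\|^2\le\Lambda\|v\|^2,\qquad 1\le j\le\hat k. \tag{2.2}
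$$

For distributed control on any subdomain one can take $\Lambda=T$, since each time step is a contraction.

Let $A=M_h^{-1}A_h$. The fine and coarse propagators are $F=(I+\tau A)^{-\hat m}$ and $G=(I+\Delta TA)^{-1}$. Let $\Sigma$ be the forward shift in $j$, and let $(\mathcal Nv)_j$ be the state produced by the control over the $j$th interval from zero data. With $y=(z_j)$ and $u=\gamma^{1/2}v$, parareal is the iteration $y\leftarrow My+Bu+f$, where

$$
M=(I-G\Sigma)^{-1}(F-G)\Sigma,\qquad B=\gamma^{-1/2}(I-G\Sigma)^{-1}\mathcal N .
$$

A forward or adjoint sweep consists of $\hat k$ independent fine integrations and one coarse pass.

The terminal cost calls for a weighted norm on the states. We use

$$
\|y\|^2=\sum_j\omega_j\|z_j\|^2,\qquad \omega_j=\alpha\Delta T+\beta\Big(1+\frac{\hat k-j}{5}\Big)^{-2}, \tag{2.3}
$$

and take transposes in the corresponding inner products. Then $K$ multiplies $z_j$ by $(\alpha\Delta T+\beta\delta_{j\hat k})/\omega_j\in[0,1]$.

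**LEMMA 2.1.** *In the norm (2.3), $\|M\|\le\frac12$ and $\|B\|^2\le\frac94\Lambda(\alpha T+6\beta)/\gamma$.*

*Proof.* Restrict to an eigenvector of $\Delta TA$ with eigenvalue $x>0$. Then $e^{-x}\le F\le G=1/(1+x)$, and

$$
\frac{G-F}{1-G}\le\sup_{x>0}\frac{1-(1+x)e^{-x}}{x}<0.3 .
$$

The supremum is the parareal constant $0.2984\ldots$ of [6, 13]. Moreover,

$$
e^{-x}\ge\frac{2-x}{2+x}\ge\frac{1+x-x^2}{(1+x)^2}=G-(1-G)^2,
$$

so $G-F\le(1-G)^2$. From (2.3) we have $\|\Sigma^i\|\le1+i/5$. Therefore, on this eigenvector,

$$
\|M\|\le(G-F)\sum_{i\ge1}G^{i-1}\Big(1+\frac i5\Big)=\frac{G-F}{1-G}+\frac{G-F}{5(1-G)^2}\le\frac12 .
$$

Finally, $B=\gamma^{-1/2}(I-M)(I-F\Sigma)^{-1}\mathcal N$. By (2.2),

$$
\|(I-F\Sigma)^{-1}\mathcal N\|^2\le\Lambda\sum_j\omega_j\le\Lambda(\alpha T+6\beta).\qquad\square
$$

## 3. The optimal convergence factor for systems with black-box blocks

Fix finitely many triples of positive integers $(m_i,n_i,r_i)$. A *tuple* $x$ consists of matrices

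$$
Y_i,W_i\in\mathbb R^{n_i\times r_i},\qquad V_i,P_i\in\mathbb R^{m_i\times r_i}.
$$

We write $x=(\xi,\eta)$, where $\xi=(Y_i,P_i)_i$ collects the inputs and $\eta=(V_i,W_i)_i$ the outputs. The symbol $|\cdot|$ denotes the Euclidean norm of all entries, and $\|\cdot\|$ the operator norm. Fix a real square matrix $\Gamma$ mapping outputs to inputs, and put

$$
\mathcal S=\{x:\ \xi=\Gamma\eta\}.
$$

A tuple of *multiplicity* $N$ is obtained by replacing each scalar entry with a column vector in $\mathbb R^N$. On such tuples $\Gamma$ acts as $\Gamma\otimes I_N$. Let $\mathcal P(\Gamma)$ be the class of all linear systems

$$
\xi=\Gamma\eta+g,\qquad V_i=X_iY_i,\qquad W_i=X_i^TP_i, \tag{3.1}
$$

with arbitrary $N$, arbitrary $g$, and arbitrary $X_i\in\mathbb R^{m_iN\times n_iN}$ satisfying $\|X_i\|\le1$. Thus $X_i$ and $X_i^T$ may each occur $r_i$ times in the system.

An *algorithm* knows $\Gamma$, $N$, and $g$. In each round it submits a batch of vectors and receives their products with the $X_i$ or $X_i^T$ of its choice. It may use randomness, unlimited storage, and arbitrary computation between rounds. We require only that the number of products in $k$ rounds be bounded independently of $N$.

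We omit the index $i$ in formulas that hold for each block.

### 3.1. A two-step recurrence

For each block choose $2r\times r$ matrices

$$
a=\begin{bmatrix}a_1\\a_2\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},
$$

with $a_1$ and $b_2$ invertible, and put $\Phi=-b_2^{-1}a_2$ and $\Psi=-a_1^{-1}b_1$. Collecting all blocks, define

$$
\mathcal Ox=\big([V\ P]a,\ [Y\ W]b\big),\qquad \mathcal Ix=\big([Y\ W]a,\ [V\ P]b\big).
$$

For $0<q<1$, we call these matrices *$q$-weights* if

$$
\|\Phi\|\le q,\qquad\|\Psi\|\le q,\qquad|\mathcal Ix|\le q\,|\mathcal Ox|\quad\text{for all }x\in\mathcal S. \tag{3.2}
$$

The last inequality extends to every multiplicity by summation. We also have

$$
a+b\Phi=\begin{bmatrix}\hat a\\0\end{bmatrix},\qquad b+a\Psi=\begin{bmatrix}0\\\hat b\end{bmatrix}, \tag{3.3}
$$

where $\hat a=a_1(I-\Psi\Phi)$ and $\hat b=b_2(I-\Phi\Psi)$ are invertible.

---

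**ALGORITHM 1.** Set $x^k=0$ for $k<0$. For $k=-1,0,1,\ldots$:

1. Compute $XY^k$ and $X^TP^k$ for all blocks, in one round.
2. Determine $x^{k+1}$ from $\xi^{k+1}=\Gamma\eta^{k+1}+g$ and

$$
\begin{aligned}
{}[V\ P]^{k+1}a&=XY^k\hat a-[V\ P]^{k-1}b\Phi,\\
[Y\ W]^{k+1}b&=X^TP^k\hat b-[Y\ W]^{k-1}a\Psi .
\end{aligned}\tag{3.4}
$$

---

The iterate $x^k$ costs $k$ rounds. Step 2 inverts the square map $\mathcal Jx=(\xi-\Gamma\eta,\mathcal Ox)$, which is a fixed matrix tensored with $I_N$. This map is nonsingular. Indeed, $\mathcal Jx=0$ gives $\mathcal Ox=\mathcal Ix=0$ by (3.2), and then $x=0$ by (3.3).

The convergence proof rests on the following energy inequality.

**LEMMA 3.1.** *Let $X$, $\varphi$, and $\psi$ be real matrices of norm at most one, with $\varphi$ and $\psi$ of order $r$. Let the sequences of matrix pairs $\iota^k=(\iota_1^k,\iota_2^k)$ and $o^k=(o_1^k,o_2^k)$ vanish for $k<0$ and satisfy, for all integers $k$,*

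$$
\begin{aligned}
o_1^{k+1}&=X(\iota_1^k+o_2^k\varphi)-\iota_2^{k-1}\varphi,\\
o_2^{k+1}&=X^T(\iota_2^k+o_1^k\psi)-\iota_1^{k-1}\psi .
\end{aligned}\tag{3.5}
$$

*Then $\sum_{j\le k}|o^j|^2\le\sum_{j<k}|\iota^j|^2$ for every $k$.*

*Proof.* The terms $o^0,\ldots,o^k$ are determined by $\iota^0,\ldots,\iota^{k-1}$ and depend continuously on $\varphi$ and $\psi$. We may therefore assume that $\iota^j=0$ for $j\ge k$ and that $\|\varphi\|,\|\psi\|<1$. The generating functions $o(\zeta)=\sum o^j\zeta^j$ and $\iota(\zeta)=\sum\iota^j\zeta^j$ satisfy

$$
o_1=\zeta X(\iota_1+o_2\varphi)-\zeta^2\iota_2\varphi,\qquad
o_2=\zeta X^T(\iota_2+o_1\psi)-\zeta^2\iota_1\psi .
$$

The map $(o_1,o_2)\mapsto(Xo_2\varphi,X^To_1\psi)$ has norm less than one. Hence $o$ is analytic near the closed unit disk. By Parseval's identity it suffices to prove $|o(\zeta)|\le|\iota(\zeta)|$ for $|\zeta|=1$.

For such $\zeta$, define an invertible matrix $\Theta$ and four further matrices by

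$$
\Theta=\begin{bmatrix}I&\zeta^2\psi\\\varphi&I\end{bmatrix},\qquad
[S\ \ T]=[\iota_1\ \ o_2]\Theta,\qquad[S'\ \ T']=[\zeta^{-1}o_1\ \ \zeta\iota_2]\Theta .
$$

The two equations now read $S'=XS$ and $T=X^TT'$. Put $\Omega=\Theta^{-1}\operatorname{diag}(I,-I)\Theta^{-*}$, so that

$$
\begin{aligned}
|\iota_1|^2-|o_2|^2&=\operatorname{tr}\,[S\ T]\,\Omega\,[S\ T]^*,\\
|o_1|^2-|\iota_2|^2&=\operatorname{tr}\,[S'\ T']\,\Omega\,[S'\ T']^* .
\end{aligned}
$$

If the second half of a row vector $[z_1\ z_2]\Theta$ vanishes, then $z_2=-\zeta^2z_1\psi$, and so $|z_2|\le|z_1|$. Thus $\Omega_{11}\succeq0$. In the same way $\Omega_{22}\preceq0$. Since $\|X\|\le1$, it follows that

$$
\operatorname{tr}S\Omega_{11}S^*\ge\operatorname{tr}S'\Omega_{11}S'^*,\qquad
\operatorname{tr}T\Omega_{22}T^*\ge\operatorname{tr}T'\Omega_{22}T'^* .
$$

The mixed terms agree because $T^*S=T'^*S'$. Therefore $|\iota_1|^2-|o_2|^2\ge|o_1|^2-|\iota_2|^2$, as required. $\square$

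**PROPOSITION 3.2.** *Given $q$-weights, every system in $\mathcal P(\Gamma)$ has a unique solution $x$, and Algorithm 1 satisfies*

$$
|x^k-x|\le\frac{\|\mathcal J^{-1}\|^2\,\|\mathcal I\|}{1-q}\;q^k\,|g|. \tag{3.6}
$$

*The constant does not depend on $N$ or on the $X_i$.*

*Proof.* Put $\delta^k=q^{-k}(x^k-x^{k-1})$, $o^k=q\mathcal O\delta^k$, and $\iota^k=\mathcal I\delta^k$. Subtract consecutive instances of (3.4), and use $Y\hat a=[Y\ W](a+b\Phi)$ and $P\hat b=[V\ P](b+a\Psi)$. For each block this gives (3.5) with $\varphi=\Phi/q$ and $\psi=\Psi/q$.

For $j\ge1$ the increment $\delta^j$ satisfies $\xi=\Gamma\eta$, so $|\iota^j|\le|o^j|$ by (3.2). Summing Lemma 3.1 over the blocks gives

$$
\sum_{j=1}^k|o^j|^2\le|\iota^0|^2+\sum_{j=1}^{k-1}|o^j|^2 .
$$

Thus $|o^k|\le|\iota^0|\le\|\mathcal I\|\|\mathcal J^{-1}\||g|$. Since $\mathcal J\delta^k=(0,o^k/q)$ for $k\ge1$, we obtain

$$
|x^k-x^{k-1}|\le\|\mathcal J^{-1}\|^2\|\mathcal I\|\,q^{k-1}|g| .
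$$

Hence $x^k$ converges, with the bound (3.6). By (3.3) and (3.4) the limit solves (3.1). This square system is solvable for every $g$, so its solution is unique. $\square$

### 3.2. A lower bound for all algorithms

A *$q$-mode* is a nonzero tuple of some multiplicity with $\xi=\Gamma\eta$, together with real matrices $X^+$ and $X^-$ for each block, such that

$$
V=(q^{-1}X^++qX^-)Y,\qquad W=(qX^++q^{-1}X^-)^TP, \tag{3.7}
$$

and

$$
\|X^+\otimes S+X^-\otimes S^T\|\le1\quad\text{for every real square }S\text{ with }\|S\|\le1. \tag{3.8}
$$

By (3.7), the input part $\xi$ of a mode is nonzero.

**PROPOSITION 3.3.** *Suppose a $q$-mode exists. For every algorithm and every $k\ge0$, some system in $\mathcal P(\Gamma)$ has a solution $\xi_*\ne0$ such that the output $\hat\xi$ after $k$ rounds satisfies*

$$
\mathbb E\,|\hat\xi-\xi_*|^2\ge\tfrac12\,q^{2k+2}\,|\xi_*|^2. \tag{3.9}
$$

*The same holds for any fixed group of inputs on which the mode does not vanish.*

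*Proof.* **First part (construction).** On $\mathbb R^{k+2}$, with basis $e_0,\ldots,e_{k+1}$, define

$$
Se_j=e_{j+1}\quad(j<k),\qquad Se_k=\sqrt{1-q^2}\,e_{k+1},\qquad Se_{k+1}=qe_{k+1},
$$

and let $c=(1,q,\ldots,q^k,\ q^{k+1}/\sqrt{1-q^2})^T$. The nonzero rows of $S$ are orthonormal, so $\|S\|=1$. Direct computation gives

$$
Sc=q^{-1}(c-e_0),\qquad S^Tc=qc,\qquad |c|^2=\frac1{1-q^2},\qquad c_{k+1}=q^{k+1}|c|.
$$

Let $\ell$ be a unit vector in $\mathbb R^L$, with $L$ chosen below, and let $U$ be a Haar distributed orthogonal matrix on $\mathbb R^{k+2}\otimes\mathbb R^L$. Put

$$
S_U=U(S\otimes I)U^T,\qquad X=X^+\otimes S_U+X^-\otimes S_U^T .
$$

These blocks are admissible by (3.8). By (3.7), the system (3.1) has the solution $\xi_*=\xi\otimes U(c\otimes\ell)$ for the right-hand side

$$
g=q^{-1}\Gamma\eta_0\otimes U(e_0\otimes\ell),\qquad\eta_0=\big(X^+Y,\ (X^-)^TP\big). \tag{3.10}
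$$

**Second part (what the algorithm can reach).** Split every submitted vector, and the final output, into its components in $\mathbb R^{k+2}\otimes\mathbb R^L$. Their total number is at most some $n$ independent of $L$. All products are determined by the action of $S_U$ and $S_U^T$ on these components.

We reveal $U$ gradually. At each moment it is known on a subspace $\mathcal K$, initially spanned by $e_0\otimes\ell$. Conditionally on the past, it is a Haar distributed isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

Given a component $z$, the part of $U^Tz$ orthogonal to $\mathcal K$ therefore has a uniformly distributed direction in $\mathcal K^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\chi$ onto $\mathcal K^\perp$. Then $U^Tz\in\mathcal K+\operatorname{span}\chi$, and we adjoin $U^Tz$ to $\mathcal K$. After treating all components of a round, we adjoin $(S\otimes I)U^Tz$ and $(S^T\otimes I)U^Tz$ for each of them and reveal their images under $U$.

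Let $\mathcal G\subset\mathbb R^L$ be the span of the $k+2$ blocks of each of the $n$ Gaussian vectors, and put

$$
\mathcal U_j=\operatorname{span}\{e_0,\ldots,e_j\}\otimes\ell+\mathbb R^{k+2}\otimes\mathcal G .
$$

For $1\le j\le k$, both $S\otimes I$ and $S^T\otimes I$ map $\mathcal U_{j-1}$ into $\mathcal U_j$. By induction, $\mathcal K\subset\mathcal U_j$ after $j$ rounds. Treating the output in the same way, without replies, shows that $U^Tz\in\mathcal U_k$ for each of its components $z$. In particular, the last block of $U^Tz$ lies in $\mathcal G$.

The last block of $c\otimes\ell$ is $c_{k+1}\ell$. Consequently,

$$
|\hat\xi-\xi_*|^2\ge|\xi|^2c_{k+1}^2\operatorname{dist}(\ell,\mathcal G)^2=q^{2k+2}|\xi_*|^2\operatorname{dist}(\ell,\mathcal G)^2 .
$$

The distribution of $\mathcal G$ is rotation invariant, and $\dim\mathcal G\le(k+2)n$. For $L=2(k+2)n$ the expected squared distance is therefore at least $\frac12$. Hence (3.9) holds for some fixed $U$. The estimate was made component by component, which proves the last assertion. $\square$

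### 3.3. Matching the two bounds

Given symmetric matrices $L_i,R_i$ of order $2r_i$, partitioned into blocks of order $r_i$, define the quadratic form

$$
\Pi(x)=\sum_i\Big(\operatorname{tr}\,[Y_i\ W_i]L_i[Y_i\ W_i]^T-\operatorname{tr}\,[V_i\ P_i]R_i[V_i\ P_i]^T\Big).
$$

We call $q\in(0,1)$ *feasible* if these matrices can be chosen so that, for each block,

$$
L\succ q^{-2}R,\qquad L\succ q^2R,\qquad R_{11}\succ0,\qquad L_{22}\prec0, \tag{3.11}
$$

and $\Pi$ is negative definite on $\mathcal S$. For fixed $q$ this is a linear matrix inequality whose size does not depend on $N$.

**LEMMA 3.4.** *If $q$ is feasible, then $q$-weights exist. Otherwise a $q$-mode exists.*

*Proof.* **First part (feasible $q$).** By (3.11), $R_{11}\succ0$ and $R_{22}\prec0$, so $R$ has $r$ positive and $r$ negative eigenvalues. Since $L-q^2R\succ0$, one congruence diagonalizes both $L$ and $R$:

$$
R=\sum_j\epsilon_jt_jt_j^T,\qquad L=\sum_jl_jt_jt_j^T,\qquad\epsilon_j=\pm1 .
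$$

Here $l_j>q^{-2}$ when $\epsilon_j=1$, and $l_j>-q^2$ when $\epsilon_j=-1$. Let $a$ have the columns $t_j/q$ with $\epsilon_j=1$, and let $b$ have the columns $t_j$ with $\epsilon_j=-1$. Then

$$
R=q^2aa^T-bb^T,\qquad L\succeq aa^T-q^2bb^T .
$$

The conditions on $R_{11}$ and $L_{22}$ give $b_1b_1^T\prec q^2a_1a_1^T$ and $a_2a_2^T\prec q^2b_2b_2^T$. Thus $a_1$ and $b_2$ are invertible and $\|\Phi\|,\|\Psi\|<q$. Finally, $|\mathcal Ix|^2-q^2|\mathcal Ox|^2\le\Pi(x)\le0$ on $\mathcal S$. This proves (3.2).

**Second part (infeasible $q$).** The range of the linear map

$$
(L,R)\mapsto\big(L-q^{-2}R,\ \ L-q^2R,\ \ R_{11},\ \ -L_{22},\ \ -\Pi|_{\mathcal S}\big)
$$

misses the open cone of positive definite collections. By separation, it is orthogonal to a nonzero collection of positive semidefinite matrices. This collection consists of $E^+,E^-,C,C'$ for each block, and a matrix $\sum_jx_jx_j^T$ with $x_j\in\mathcal S$.

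Stack the $x_j$ into one tuple $x$. Comparing the coefficients of $L$ and $R$ gives

$$
\begin{aligned}
{}[Y\ W]^T[Y\ W]+\operatorname{diag}(0,C')&=E^++E^-,\\
[V\ P]^T[V\ P]+\operatorname{diag}(C,0)&=q^{-2}E^++q^2E^- .
\end{aligned}\tag{3.12}
$$

If $x$ were zero, both diagonal blocks of $E^\pm$ would vanish, and the whole collection would be zero. Hence $x\ne0$.

Put

$$
Z=[Z_1\ Z_2]=\begin{bmatrix}(E^+)^{1/2}\\(E^-)^{1/2}\end{bmatrix},\qquad
Z_0=\begin{bmatrix}Y&W\\0&(C')^{1/2}\end{bmatrix},\qquad
\Delta=\begin{bmatrix}q^{-1}I&0\\0&qI\end{bmatrix}.
$$

The first identity in (3.12) says that $Z_0^TZ_0=Z^TZ$. Thus a partial isometry maps $Z_0$ to $Z$, and its transpose maps $Z$ to $Z_0$. Its first block column is a contraction $J$ with

$$
JY=Z_1,\qquad J^TZ_2=W .
$$

Applying the same argument to the second identity, with $\Delta Z$ in place of $Z$, gives a contraction $J'$ with

$$
J'P=\Delta Z_2,\qquad J'^T\Delta Z_1=V .
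$$

Therefore $V=J'^T\Delta JY$ and $W=J^T\Delta^{-1}J'P$. This is (3.7) with

$$
X^+=J'^T\operatorname{diag}(I,0)J,\qquad X^-=J'^T\operatorname{diag}(0,I)J .
$$

The matrix in (3.8) equals $(J'\otimes I)^T\operatorname{diag}(I\otimes S,\ I\otimes S^T)(J\otimes I)$, which is a product of contractions. $\square$

We can now state the main result. Let $q_*$ be the infimum of the feasible numbers, with $q_*=1$ if there are none. We call $\mathcal P(\Gamma)$ *uniformly well-posed* if all solutions of all its systems satisfy $|\xi|\le C|g|$ with a single constant $C$.

**THEOREM 3.5.** *The class $\mathcal P(\Gamma)$ is uniformly well-posed if and only if $q_*<1$. In that case:*

*(i) Every $q\in(q_*,1)$ is feasible. With the corresponding weights, Algorithm 1 satisfies $|\xi^k-\xi|\le C_q\,q^k|\xi|$ on all of $\mathcal P(\Gamma)$.*

*(ii) For every algorithm and every $k$, there is a system in $\mathcal P(\Gamma)$ on which the root mean square relative error after $k$ rounds is at least $q_*^{k+1}/\sqrt2$.*

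*Proof.* For feasible $q$, Lemma 3.4 and Proposition 3.2 give uniform well-posedness. They also give the estimate in (i), since $|g|\le(1+\|\Gamma\|)|\xi|$.

If some $q'\in(q,1)$ were infeasible, Proposition 3.3 would contradict this estimate for large $k$. Feasibility is also an open condition in $q$. Hence the feasible set is exactly $(q_*,1)$. For $q_*>0$, part (ii) follows by applying Lemma 3.4 and Proposition 3.3 at $q_*$. For $q_*=0$ there is nothing to prove.

Finally, suppose every $q$ is infeasible. The modes from Lemma 3.4 have $\|X^\pm\|\le1$. The systems in (3.10) then satisfy $|g|\le q^{-1}\|\Gamma\|\sqrt{1-q^2}\,|\xi_*|$. Letting $q\to1$ shows that the class is not uniformly well-posed. $\square$

**REMARK 3.6.** Symmetric blocks with spectrum in a known interval are included. Such a block is an affine function of $(X+X^T)/2$, which is represented by giving $X$ and $X^T$ the same input. Part (i) applies with $X$ symmetric. Part (ii) applies because a product with the symmetric part can be simulated within one round. Thus Theorem 3.5 also determines the optimal factor for uniformly well-posed classes of saddle point systems specified by spectral intervals for the diagonal blocks and a norm bound for the coupling block.

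## 4. The optimal one-shot method for the KKT system

The system (1.1) has the form (3.1) with $r_1=r_2=1$ and

$$
X_1=M/\rho,\qquad X_2=B/\sigma,\qquad Y_1=y,\qquad Y_2=u,\qquad P_1=P_2=p .
$$

The subspace $\mathcal S$ is given by

$$
y=\rho V_1+\sigma V_2,\qquad p=\rho W_1+Ky,\qquad u=-\sigma W_2. \tag{4.1}
$$

The right-hand sides (3.10) lie in the range of $\Gamma$, so their $P_1$ and $P_2$ parts agree. They therefore correspond to data $(f,d,h)$ in (1.1).

### 4.1. General observation

Let $q=q_0$, and put

$$
\lambda=\frac1{q-\rho},\qquad\mu=\frac q{1-\rho q},\qquad\vartheta=\frac\mu\lambda .
$$

These numbers satisfy

$$
\sigma(\lambda-\mu)=2,\qquad1+\rho\lambda=q\lambda,\qquad1+\rho\mu=\mu/q,\qquad0<\vartheta\le q^2. \tag{4.2}
$$

The first identity is the equation for $q_0$ in (1.3).

---

**ALGORITHM 2.** Set all vectors with negative index to zero. For $k=-1,0,1,\ldots$, solve

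$$
\begin{aligned}
v_1^{k+1}&=(1+\vartheta^2)My^k-\vartheta^2v_1^{k-1}-\rho\sigma\vartheta\,(p^{k+1}-p^{k-1}),\\
v_2^{k+1}&=(1+\vartheta)Bu^k-\vartheta v_2^{k-1}-(\sigma/\lambda)(p^{k+1}-p^{k-1}),\\
w_1^{k+1}&=(1+\vartheta^2)M^Tp^k-\vartheta^2w_1^{k-1}+(\rho\vartheta/\sigma)(y^{k+1}-y^{k-1}),\\
w_2^{k+1}&=(1+\vartheta)B^Tp^k-\vartheta w_2^{k-1}+\sigma\mu\,(u^{k+1}-u^{k-1}),
\end{aligned}
$$

together with $y=v_1+v_2+f$, $p=w_1+Ky-d$, and $u=h-w_2$ at index $k+1$.

---

With $\nu=\rho\sigma\vartheta+\sigma/\lambda$, the implicit part reduces to a division by $1+\sigma\mu$ and one solve with

$$
(1+\nu\rho\vartheta/\sigma)I+\nu K\ \succeq\ I. \tag{4.3}
$$

For the problem of Section 2 this matrix is diagonal.

Only one forward sweep is needed per round. Define

$$
\bar y^k=(1+\vartheta^2)y^k-\vartheta^2\bar y^{k-2},\qquad\bar u^k=(1+\vartheta)u^k-\vartheta\bar u^{k-2}.
$$

Then $v_1^{k+1}+v_2^{k+1}=M\bar y^k+B\bar u^k+\bar v_1^{k+1}+\bar v_2^{k+1}$, where $\bar v_1$ and $\bar v_2$ obey the first two recurrences with the products omitted.

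**THEOREM 4.1.** *For every problem (1.1)–(1.2), Algorithm 2 satisfies*

$$
|(y^k,u^k,p^k)-(y,u,p)|\le C(\rho,\sigma)\,q_0^k\,|(y,u,p)| .
$$

*For fixed $\rho$ and $\sigma\ge1$, the constant is bounded by a polynomial in $\sigma$.*

*Conversely, for every algorithm in the sense of Section 3 and every $k$, there is a problem (1.1)–(1.2), with $K$ an orthogonal projector, on which the root mean square relative error after $k$ rounds is at least $q_0^{k+1}/\sqrt2$. This also holds for the error in $u$ alone.*

*Proof.* **First part (upper bound).** Put $c_1=\rho\sigma(\lambda^2+\mu^2)$ and $c_2=\sigma(\lambda+\mu)$. For the first and second blocks, respectively, choose

$$
a=\frac\rho{\sqrt{c_1}}\begin{bmatrix}\lambda\\\sigma\mu\end{bmatrix},\quad
b=\frac\rho{q\sqrt{c_1}}\begin{bmatrix}-\mu\\\sigma\lambda\end{bmatrix};\qquad
a=\frac\sigma{\sqrt{c_2}}\begin{bmatrix}\lambda\\1\end{bmatrix},\quad
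b=\frac\sigma{q\sqrt{c_2}}\begin{bmatrix}-\mu\\1\end{bmatrix}.
$$

Then $(\Phi,\Psi)$ equals $(-q\vartheta,\vartheta/q)$ and $(-q,\vartheta/q)$, respectively, so the first two conditions in (3.2) hold. With $(v_1,w_1)=\rho(V_1,W_1)$ and $(v_2,w_2)=\sigma(V_2,W_2)$, the recurrence (3.4) is Algorithm 2.

It remains to check the third condition in (3.2). Let $x$ satisfy (4.1), and define

$$
\begin{aligned}
z_1&=\rho q(\lambda V_1+\sigma\mu p),&\qquad z_1'&=(\rho/q)(\sigma\lambda p-\mu V_1),\\
z_2&=\sigma q(\lambda V_2+p),&z_2'&=(\sigma/q)(p-\mu V_2),\\
z_3&=\rho(\lambda y+\sigma\mu W_1),&z_3'&=\rho(\sigma\lambda W_1-\mu y),\\
z_4&=y+\sigma\mu Ky,&z_4'&=\sigma\lambda Ky-y .
\end{aligned}
$$

Write $t_j=|z_j|^2-|z_j'|^2$. By (4.1) and (4.2), $\lambda u+W_2=-(W_2-\mu u)$. The two terms containing $u$ therefore cancel in the following difference:

$$
q^2|\mathcal Ox|^2-|\mathcal Ix|^2=\frac{t_1}{c_1}+\frac{t_2}{c_2}-\frac{t_3}{c_1}. \tag{4.4}
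$$

From (4.1) and (4.2) we also obtain

$$
\begin{aligned}
z_1+z_2&=z_3+z_4=q\lambda y+\sigma\mu p,\\
z_1'+z_2'&=z_3'+z_4'=\sigma\lambda p-(\mu/q)y .
\end{aligned}
$$

Comparing coefficients gives

$$
\frac{z_1'}{c_1}-\frac{z_2'}{c_2}=-\frac\vartheta{q^2}\Big(\frac{z_1}{c_1}-\frac{z_2}{c_2}\Big),\qquad
\frac{z_3}{c_1}-\frac{z_4}{c_2}=\vartheta\Big(\frac{z_3'}{c_1}-\frac{z_4'}{c_2}\Big).
$$

Apply the identity

$$
\frac{|z|^2}{c_1}+\frac{|\tilde z|^2}{c_2}=\frac{|z+\tilde z|^2}{c_1+c_2}+\frac{c_1c_2}{c_1+c_2}\Big|\frac z{c_1}-\frac{\tilde z}{c_2}\Big|^2
$$

to the four pairs. Since $\vartheta\le q^2<1$, it yields

$$
\frac{t_1}{c_1}+\frac{t_2}{c_2}\ \ge\ \frac{|z_1+z_2|^2-|z_1'+z_2'|^2}{c_1+c_2}\ \ge\ \frac{t_3}{c_1}+\frac{t_4}{c_2}.
$$

Finally, $t_4=2c_2(y^TKy-|Ky|^2)\ge0$. Thus (4.4) is nonnegative, and Proposition 3.2 applies.

By (4.3) and $\|K\|\le1$, the norms of $\mathcal J^{-1}$, $\mathcal I$, and $\Gamma$ are bounded in terms of $\rho$ and $\sigma$ alone. For fixed $\rho$ and $\sigma\ge1$, the numbers $\lambda^{\pm1}$ and $\mu^{\pm1}$ are bounded, and $1/(1-q_0)=O(\sigma)$ by (1.3). The constant therefore grows at most polynomially in $\sigma$.

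**Second part (lower bound).** Take

$$
K=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
X_1^+=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
X_1^-=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
X_2^+=\frac1{\sqrt2}\begin{bmatrix}1\\0\end{bmatrix},\quad
X_2^-=\frac1{\sqrt2}\begin{bmatrix}0\\-1\end{bmatrix}.
$$

These matrices satisfy (3.8). Set

$$
u=\sqrt2,\qquad y=(\sigma\lambda,\ -\sigma\mu)^T,\qquad p=(\mu/q,\ q\lambda)^T,
$$

and define the outputs by (3.7). Then $Ky=(1,1)^T$, and the equations (4.1) follow from (4.2). This is a $q_0$-mode with $u\ne0$, so Proposition 3.3 completes the proof. $\square$

### 4.2. Full observation

**THEOREM 4.2.** *Consider (1.1)–(1.2) with $K=I$. For every $q\in(q_1,1)$, a stationary recurrence with one forward and one adjoint sweep per round has relative error at most $C(\rho,\sigma,q)\,q^k$. The lower bound of Theorem 4.1 holds in this class with $q_1$ in place of $q_0$.*

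*Proof.* After padding the state or the control with zeros, we may take $m_i=n_i=1$. Suppose that some $q\in(q_1,1)$ is infeasible. By Lemma 3.4 there is a $q$-mode. Define

$$
M_\pm=\rho(X_1^+\pm X_1^-),\qquad B_\pm=\sigma(X_2^+\pm X_2^-).
$$

Taking for $S$ in (3.8) first the number $1$ and then a rotation by a right angle gives $\|M_\pm\|\le\rho$ and $\|B_\pm\|\le\sigma$. With $c=(q^{-1}+q)/2$ and $s=s(q)$, the mode satisfies

$$
\begin{gathered}
(I-cM_+-sM_-)y=(cB_++sB_-)u,\\
y=(I-cM_++sM_-)^Tp,\qquad u=-(cB_+-sB_-)^Tp .
\end{gathered}
$$

In particular, $p\ne0$. Multiply the first equation by $p^T$. Since $\rho c<1$, we obtain

$$
\begin{aligned}
0&=|p-cM_+^Tp|^2-s^2|M_-^Tp|^2+c^2|B_+^Tp|^2-s^2|B_-^Tp|^2\\
&\ge\big((1-\rho c)^2-\rho^2s^2-\sigma^2s^2\big)|p|^2=\big(D(q)-\sigma^2s^2\big)|p|^2>0 .
\end{aligned}
$$

This contradiction shows that $q$ is feasible, and Proposition 3.2 applies. The coefficients in (3.4) are scalars, so the forward products can be merged as in Section 4.1.

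For the lower bound take $q=q_1$, $X_1^+=1$, $X_1^-=0$, and $X_2^\pm=\pm\frac12$. By (1.3), the inputs $p=1$, $y=1-\rho q$, and $u=\sigma s(q)$ define a $q_1$-mode. Apply Proposition 3.3. $\square$

### 4.3. Sweep counts

Let $N_j=1/\ln(1/q_j)$ be the number of rounds needed asymptotically to reduce the error by a factor $e$. For $q=e^{-t}$ we have

$$
s(q)=\sinh t,\qquad D(q)=(1-\rho)^2-4\rho\sinh^2(t/2).
$$

Hence, for fixed $\rho$ and $\kappa\to\infty$,

$$
N_1\sim\sqrt\kappa,\qquad N_0\sim\frac{\sqrt\kappa}{1-\rho}.
$$

The Chebyshev bound for conjugate gradients on $H$ corresponds to about $\sqrt\kappa$ consecutive *exact* inner solves for the same reduction. In this comparison, one round does the work of an exact solve under full observation, and the fraction $1-\rho$ of that work in general.

For $\rho\ge\frac12$ the same formulas give, up to absolute constant factors,

$$
N_1\asymp\sqrt\kappa+\frac1{1-\rho},\qquad N_0\asymp\frac{\sqrt\kappa}{1-\rho}. \tag{4.5}
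$$

This is the sense in which the two iteration counts add or multiply. Here $\kappa$ is the bound implied by (1.2), which may exceed the condition number of a particular problem. Table 4.1 lists some values.

**TABLE 4.1.** *Asymptotic cost per decimal digit, evaluated from the Chebyshev factor and from (1.3).*

| $\rho$ | $\kappa$ | exact solves (Chebyshev) | rounds, $K=I$ | rounds, general $K$ |
|---|---|---|---|---|
| 0.3 | $10^2$ | 23 | 23 | 33 |
| 0.3 | $10^4$ | 230 | 230 | 329 |
| 0.99 | $10^2$ | 23 | 230 | 2314 |
| 0.99 | $10^4$ | 230 | 325 | 23027 |

**COROLLARY 4.3.** *Consider the problem (2.1) under the assumption (2.2), and run Algorithm 2 with*

$$
\rho=\tfrac12,\qquad\sigma=\max\Big\{1,\ \tfrac32\sqrt{\Lambda(\alpha T+6\beta)/\gamma}\Big\}.
$$

*In the norms of Section 2, it reaches relative accuracy $\varepsilon\in(0,1)$ in $(y,u,p)$ after $O(\sigma\log(2\sigma/\varepsilon))$ parareal sweeps in total. The implied constant is absolute, and so does not depend on the spatial mesh, on $\tau$, or on $\hat k$. The method stores a fixed number of controls and of states at the coarse time points.*

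*Proof.* Combine Lemma 2.1, Theorem 4.1, and (4.5). $\square$

## 5. Concluding remarks

For every uniformly well-posed linear coupling of norm-bounded operators, one matrix inequality determines the optimal convergence factor. Its solutions give two-step recurrences, and its infeasibility gives problems that are hard for all algorithms. For optimal control with an inner contraction, the optimal worst-case factor requires neither accurate inner solves nor a stored Krylov basis.

The optimality is in rounds. Since Algorithm 2 uses two sweeps per round, its total number of sweeps is asymptotically within a factor two of the best possible. The lower bounds concern the class (1.2). They do not exclude faster methods that use further structure of a particular equation, such as a decaying Hessian spectrum or additional coarse solves. The algorithms require the norm bounds as input, and we have not studied their behavior in finite precision.

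## REFERENCES

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, in Proc. AISTATS, 2020.

[2] M. Bonazzoli, H. Haddar, and T. A. Vu, *Convergence analysis of multi-step one-shot methods for linear inverse problems*, arXiv:2207.10372, 2022.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[5] X. Du, M. Sarkis, C. E. Schaerer, and D. B. Szyld, *Inexact and truncated parareal-in-time Krylov subspace methods for parabolic optimal control problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 36–57.

[6] M. J. Gander and S. Vandewalle, *Analysis of the parareal time-parallel time-integration method*, SIAM J. Sci. Comput., 29 (2007), pp. 556–578.

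[7] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II*, Numer. Math., 3 (1961), pp. 147–168.

[8] S. Günther, N. R. Gauger, and J. B. Schroder, *A non-intrusive parallel-in-time approach for simultaneous optimization with unsteady PDEs*, Optim. Methods Softw., 34 (2019), pp. 1306–1321.

[9] A. Hamdi and A. Griewank, *Reduced quasi-Newton method for simultaneous design and optimization*, Comput. Optim. Appl., 49 (2011), pp. 521–548.

[10] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[11] J.-L. Lions, Y. Maday, and G. Turinici, *Résolution d'EDP par un schéma en temps « pararéel »*, C. R. Acad. Sci. Paris Sér. I Math., 332 (2001), pp. 661–668.

[12] Y. Maday and G. Turinici, *A parareal in time procedure for the control of partial differential equations*, C. R. Math. Acad. Sci. Paris, 335 (2002), pp. 387–392.

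[13] T. P. Mathew, M. Sarkis, and C. E. Schaerer, *Analysis of block parareal preconditioners for parabolic optimal control problems*, SIAM J. Sci. Comput., 32 (2010), pp. 1180–1200.

[14] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control, 3 (1993), pp. 301–319.

[15] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[17] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proc. AISTATS, 2022.

[18] C. Scherer and C. Ebenbauer, *Convex synthesis of accelerated gradient algorithms*, SIAM J. Control Optim., 59 (2021), pp. 4615–4645.

[19] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

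[20] J. Zhang, M. Hong, and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program., 194 (2022), pp. 901–935.
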